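# Subspace Estimation on Random Graphs without Identifiability: Sharp Asymptotic Risk and a Critical Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a bipartite graph with independent edges whose $n_1\times n_2$ connectivity matrix has entries in $[0,p]$, rank $r$, and $r$-th singular value at least $\sigma$. When $s=\sigma^2/(n_1p^2)\le 1$, the row space need not be identifiable, however many rows are observed. We ask how much of it can still be recovered. If $r\to\infty$, $n_2\ge 2r$ and $n_1p^2/n_2\to\infty$, we show that the minimax nuclear-norm risk for the projection onto the row space is $r\min\{1,(\frac1{2s}-1)_+\}+o(r)$. In operator norm, for rank two, $p\le1/2$ and $n_1\ge n_2$ above a constant, we find the minimax rate uniformly over $s\le1$. The irreducible error vanishes like $(2/3-s)_+^2$, and at $s=2/3$ with $n_2$ fixed the rate is $(n_1p^2)^{-4/9}$. The estimators use only degrees and codegrees. They are not claimed to be computationally efficient.

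## 1 Introduction

Let $A\in\{0,1\}^{n_1\times n_2}$ have independent entries $A_{ij}\sim\mathrm{Ber}(M_{ij})$, where $M$ belongs to
$$\Theta=\{M\in[0,p]^{n_1\times n_2}:\ \operatorname{rank}M=r,\ \sigma_r(M)\ge\sigma\}.$$
Zhou, Zhou, Li and Zhang [13] studied this space. For $n_1\ge n_2$ they obtained the optimal operator-norm rate $\sqrt{n_1p}/\sigma$ for the column space, and their upper bound also covers the row space.

We study the projection $P$ onto the row space. Put
$$N=n_1p^2,\qquad s=\sigma^2/N,\qquad \varepsilon_0=\sqrt{n_2/N}.$$
**Throughout, $0<s\le1$ and $\Theta$ is nonempty.** At this scale the bound of [13] is at least one. Under Gaussian noise of variance $p$, the error for $s\asymp 1$ would be of order $\varepsilon_0\wedge1$ [3].

Bernoulli noise behaves differently. Since $A_{ij}^2=A_{ij}$, the graph gives no direct access to the diagonal of $M^\top M$. Two distributions of rows, supported on different subspaces, can generate exactly the same random graph. The minimax risk then stays positive as $n_1\to\infty$. We determine how large it is and how it disappears as $s$ grows.

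- **Nuclear norm (Theorems 1 and 2).** If $r\to\infty$, $n_2\ge2r$ and $\varepsilon_0\to0$, the risk divided by $r$ equals $\varphi(s)+o(1)$, where
$$\varphi(s)=\min\Big\{1,\Big(\frac1{2s}-1\Big)_+\Big\}.$$
- **Operator norm (Theorems 3 and 4).** Let $\eta=s-2/3$. For $r=2$, $p\le1/2$ and $n_1\ge n_2\ge C$, the risk is of order $1\wedge\psi$, where
$$\psi=\varepsilon_0+\eta_-^2+N^{-1/2}\big(\eta_++N^{-2/9}\big)^{-1/4}.\tag{1}$$
For $r\ge3$ the last term is not needed.

Neither result assumes incoherence or a bounded condition number.

### 1.1 Related work

Chen and Storey [4] estimate a latent row space by correcting the diagonal of $A^\top A$. Their correction applies to Poisson data and excludes Bernoulli data. Other methods delete the diagonal [2, 5], impute it [11, 12], or use non-backtracking walks [7]. Their guarantees require incoherence, meaning small leverages $P_{jj}$. For example, the condition-number-free bound of [12] needs $P_{jj}\le c/r^2$.

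Without noise, Saunderson et al. [6] recover the diagonal when all $P_{jj}<1/2$. On $\Theta$ the direct bound is $P_{jj}\le1/s$, which is vacuous for $s\le1$. These guarantees all concern identifiable subspaces. We know of no published sharp minimax risk for this problem when identifiability fails.

Two classical ideas enter our proofs. The ambiguity of a factor with only two indicators, and rank counting as a test of identifiability, come from factor analysis [1]. Covering several positive operators by one operator of small trace comes from quantum hypothesis testing [10].

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the nuclear norm. Eigenvalues $\lambda_i$ are in decreasing order, and $\eta_\pm=\max(\pm\eta,0)$. The map $\operatorname{off}$ zeroes the diagonal. The restriction $a_S$ of a vector is padded with zeros when needed. The constants $c,C$ and those in $\lesssim$ and $O(\cdot)$ are absolute.

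Given $M\in\Theta$, let $V$ be its row space, $Q=I-P$, and $x\in[0,1]^{n_2}$ a uniformly chosen row of $M/p$. Set
$$m=\mathbb Ex,\qquad G=\mathbb Exx^\top=M^\top M/N,\qquad\Sigma=G-mm^\top,\qquad K=G+I,$$
and $\|a\|_K^2=a^\top Ka$. Then
$$G\succeq sP,\qquad m\in V,\qquad m_j^2\le G_{jj}\le m_j,\qquad\Sigma_{jj}\le1/4.\tag{2}$$
Primes denote the same objects for a second matrix $M'$.

## 2 Estimation in Nuclear Norm

### 2.1 Algorithms

The normalized degrees and codegrees are $\hat m=A^\top\mathbf 1/(n_1p)$ and $\hat G=A^\top A/N$. For a candidate $M\in\Theta$, let
$$\Lambda_1(M)=\varepsilon_0^{-1}\big(\|K^{-1/2}\operatorname{off}(\hat G-G)K^{-1/2}\|+\|\hat m-m\|\big).$$

A second discrepancy is needed only in Section 3. Let $T=\{j:m_j>1/4\}$ and $O=T^c$. If $|T|\ne3$, set $\Lambda_2(M)=0$. Otherwise let $\Gamma$ be $G_{TO}$ with the row $m_O^\top$ appended, and form $\hat\Gamma$ likewise from $\hat G,\hat m$. With $\mu=\sum_{j\in O}m_j$, $\kappa=\mathbf 1^\top G_{OO}\mathbf 1$ and $0/0=0$, set
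$$\Lambda_2(M)=\sqrt N\Big(\frac{\|\hat\Gamma-\Gamma\|_F}{\sqrt\mu}+\frac{\|(\hat\Gamma-\Gamma)\mathbf 1\|}{\sqrt{\mu+\kappa}}\Big).$$

**Algorithm 1 (moment fit).** With $\Lambda=\Lambda_1+\Lambda_2$, return $\hat M\in\Theta$ such that $\Lambda(\hat M)\le\inf_\Theta\Lambda+1$.

This picks one of the subspaces that explain the data. To obtain the sharp constant, we move to a center of all of them.

**Algorithm 2 (envelope).** The input is a small $\delta>0$. If $s<1/4+\delta$, return $Y=0$. Otherwise compute $V,Q,G,\Sigma,m$ from $\hat M$ and proceed as follows.

1. For $S\subset[n_2]$, let $\rho_t(S)$ count the eigenvalues of $Q_{SS}$ exceeding $t^2$. Put
$$g(t)=\min_S\{2\rho_t(S)-(1+\delta)|S|\}.$$
2. Let $J=\lceil\delta^{-2}\rceil$, $t_0=\delta^2$ and $t_{i+1}=t_i^{3J+3}$. Choose $0\le i<J$ minimizing $g(t_{i+1})-g(t_i)$. Put $\tau=t_i$ and $t=t_{i+1}$, and let $S$ attain $g(t)$.
3. Let $U\subset\mathbb R^S$ be spanned by the eigenvectors of $Q_{SS}$ with eigenvalues at most $\tau^2$. Put $V_0=V\cap U^\perp$ and $F=GV_0+\mathbb Rm$. Let $P_F$ project onto $F$, and let $\Pi=I-P_F$.
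4. Let $\bar D$ be diagonal, with entries $1/4-\Sigma_{jj}$ on $S$ and zero elsewhere. Return
$$Y=P_F+s^{-1}\Pi(G+\bar D)\Pi.$$

The set $S$ collects the vertices whose diagonal entries may be ambiguous, and $F$ is the part of the fitted subspace that can be trusted. On $S$, every variance is raised to its largest possible value. The output is generally not a projection.

### 2.2 Upper and lower bounds

**Theorem 1.** For every $\delta\in(0,c)$ there is $C_\delta$ such that, if $N\ge C_\delta n_2$, Algorithm 2 satisfies
$$\sup_{M\in\Theta}\mathbb E\|Y-P\|_*\le r\varphi(s)+3+C\delta r.$$

**Theorem 2.** For every $\delta\in(0,c)$ there is $C_\delta$ such that, if $n_2\ge2r$ and $n_1\ge C_\delta r$, then
$$\inf_{\hat P}\sup_{M\in\Theta}\mathbb E\|\hat P-P\|_*\ge r\varphi(s)-C-C\delta r.$$
The infimum is over all matrix-valued estimators.

Let $r\to\infty$ with $n_2\ge2r$ and $\varepsilon_0\to0$. The two theorems give the risk $r\varphi(s)+o(r)$. For $s\le1/4$, nothing beats the zero matrix to first order. At $s=1/3$, exactly half of its loss can be removed. For $s\ge1/2$, the risk is $o(r)$.

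In the same limit with $s$ fixed, the squared Frobenius risk is $o(r)$ if and only if $s\ge1/2$. For sufficiency, replace $Y$ by a nearest projection in nuclear norm, and use $\|\cdot\|_F^2\le\|\cdot\|_*$ for differences of projections. Necessity follows from the pair in Appendix B.

## 3 Estimation in Operator Norm

The operator norm detects a single lost direction, so its irreducible error persists beyond $s=1/2$.

**Theorem 3.** Let $n_2\ge5$, and let $\hat P$ project onto the row space of the output of Algorithm 1. Then
$$\sup_{M\in\Theta}\mathbb E\|\hat P-P\|\lesssim\begin{cases}\psi,&r=2,\\ \varepsilon_0+(\eta_--cr/n_2)_+^2,&r\ge3.\end{cases}$$

**Theorem 4.** Let $p\le1/2$ and $n_1\ge n_2\ge C_0r$, where $C_0$ is a large absolute constant. Then
$$\inf_{\hat P}\sup_{M\in\Theta}\mathbb E\|\hat P-P\|\gtrsim\begin{cases}1\wedge\psi,&r=2,\\ 1\wedge\{\varepsilon_0+(\eta_--Cr/n_2)_+^2\},&r\ge3.\end{cases}$$

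Under these assumptions, take $r=2$, fix $n_2$ and let $N\to\infty$. The rate (1) has three regimes.

| Signal strength | Minimax rate |
|---|---|
| $\eta\le-N^{-2/9}$ | $\eta^2$ |
| $-N^{-2/9}\le\eta\le N^{-2/9}$ | $N^{-4/9}$ |
| $\eta\ge N^{-2/9}$ | $N^{-1/2}\eta^{-1/4}$ |

For $r\ge3$, the irreducible error disappears at a point whose distance below $2/3$ is of order $r/n_2$.

## 4 Conclusion

The entrywise bound in $\Theta$ limits how far indistinguishable subspaces can drift apart, and in nuclear norm this limit can be computed exactly to first order in $r$. Our estimators need $p,r,\sigma$ and involve exhaustive searches, and the constant $C_\delta$ in Theorem 1 is very large. We have not determined whether $\varphi$ is attainable in polynomial time, or the exact constant for Frobenius loss.

## A Proof of Theorem 1

The first two lemmas reduce both upper bounds to deterministic statements.

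**Lemma 1.** If $\varepsilon_0\le1$, the true matrix satisfies $\mathbb E\Lambda(M)\le C$.

*Proof.* Let $W=A-M$, so that
$$N\operatorname{off}(\hat G-G)=\operatorname{off}(W^\top W+M^\top W+W^\top M).$$
Fix a unit vector $a$ and a row $i$, and put $X=\sum_ja_jW_{ij}$. By symmetrization and Khintchine's inequality, for $k\ge2$,
$$\mathbb E|X|^k\le(C\sqrt k)^k\,\mathbb E\Big(\sum_ja_j^2W_{ij}^2\Big)^{k/2}\le(C\sqrt k)^kp.$$
Let $X'$ be an independent copy of $X$. Convex decoupling [9, Section 6.1] and a power series expansion give, for $|u|\le c$,
$$\mathbb E\exp\Big(u\sum_{j\ne l}a_ja_lW_{ij}W_{il}\Big)\le\mathbb Ee^{4uXX'}\le1+Cu^2p^2.$$
Multiplying over rows and using a $1/4$-net yields $\mathbb E\|\operatorname{off}(W^\top W)\|\lesssim n_2/u+uN$ for $0<u\le c$. At $u=c\varepsilon_0$ this is $O(N\varepsilon_0)$.

Since $\|MK^{-1/2}\|\le\sqrt N$, Hoeffding's inequality and two nets in $\mathbb R^{n_2}$ give $\mathbb E\|K^{-1/2}M^\top W\|\lesssim N\varepsilon_0$. The diagonal of $M^\top W$ has expected squared Frobenius norm at most $n_2N$. Also $\operatorname{Var}\hat m_j\le m_j/N$. Hence $\mathbb E\Lambda_1\le C$.

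For $i\in T$ and $j\in O$, we have $\operatorname{Var}\hat G_{ij}\le m_j/N$ and
$$\operatorname{Var}\sum_{j\in O}\hat G_{ij}\le \frac p{N^2}\sum_k\mathbb E\Big(\sum_{j\in O}A_{kj}\Big)^2\le\frac{\mu+\kappa}N.$$
Thus $\mathbb E\Lambda_2\le4$. ∎

**Lemma 2.** Let $s\ge1/4$ and $M,M'\in\Theta$. Suppose $\Lambda(M),\Lambda(M')\le\lambda$ and $\varepsilon:=4\lambda\varepsilon_0\le1/4$. Write $G-G'=D+\Delta$, with $D=\operatorname{diag}(D_j)$ and $\Delta=\operatorname{off}(G-G')$. Then
$$K'\preceq3K,\quad\|m-m'\|\le\varepsilon,\quad\|D\|\le\tfrac14+\varepsilon,\quad|a^\top\Delta b|\le\varepsilon\|a\|_K\|b\|_K.\tag{3}$$
For $a\in V^\perp$, we have $G'a=-(D+\Delta)a$ and
$$\sqrt s\,\|P'a\|\le(a^\top G'a)^{1/2}\le\|Da\|/\sqrt s+C\varepsilon\|a\|.\tag{4}$$
The same statements hold with $M$ and $M'$ exchanged.

*Proof.* The definition of $\Lambda_1$ gives $\|m-m'\|\le\varepsilon$ and $\pm\Delta\preceq\frac\varepsilon4(K+K')$. By (2), $D_j\le m_j-m_j'^2\le1/4+\varepsilon$, and likewise for $-D_j$. Therefore $K'\preceq K+I+(K+K')/16$, which implies $K'\preceq3K$ and then (3).

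For (4), put $b=P'a$. Then $s\|b\|^2\le a^\top G'a$, so $\|b\|_K^2\lesssim a^\top G'a$. Insert these bounds and $\|a\|_K=\|a\|$ in $a^\top G'a=-b^\top Da-b^\top\Delta a$. ∎

If $s<1/4+\delta$, the loss of $Y=0$ is $r\le r\varphi(s)+8\delta r$. So assume $s\ge1/4+\delta$. In the rest of this appendix, $M$ is the fitted matrix and $M'$ is the true one. Take $\lambda=\Lambda(M')+1$ in Lemma 2. For large $C_\delta$, Lemma 1 and Markov's inequality show that $\varepsilon\le t_J$ with probability at least $1-\delta$.

The next lemma shows that $S$, although computed from $M$ alone, contains nearly every vertex where the two diagonals disagree.

**Lemma 3.** If $\varepsilon\le t_J$, there is a set $B$ with $|B|\le6\delta r$ such that $|D_j|\le\tau^3$ outside $S\cup B$.

*Proof.* For any set $S'$, the matrix $Q_{S'S'}$ has at least $|S'|-r$ eigenvalues equal to one. So $g$ takes values in $[-2r,0]$ on $(0,1)$, and the choice of scale gives
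$$g(t)-g(\tau)\le2\delta^2r.\tag{5}$$

At most $r$ indices have $D_j>t$. Otherwise some unit $a\in V^\perp$ would be supported on them, giving $a^\top G'a<-t+\varepsilon\le0$. By symmetry, at most $2r$ indices have $|D_j|>t$. Hence, for some $u\in\{\tau^3,\tau^6,\dots,\tau^{3J}\}$, the set $B_0=\{j:u\tau^3<|D_j|\le u\}$ has at most $2\delta^2r$ elements.

Put $B=\{j\notin S:|D_j|>u\}$. We claim that
$$\rho_\tau(S\cup B)\le\rho_t(S)+|B_0|+|B|/2.\tag{6}$$
Inside $V^\perp$, the inequality $\|a_{S\cup B}\|\ge\tau\|a\|$ holds on a subspace of dimension $\rho_\tau(S\cup B)$. The inequality $\|a_S\|\le t\|a\|$ holds on a subspace of codimension $\rho_t(S)$. Intersect these subspaces and impose $a_{B_0}=0$. If (6) fails, we obtain $\mathcal N\subset V^\perp$ of dimension greater than $|B|/2$ on which
$$\|a_B\|\ge\tau\|a\|/2,\qquad\|Da-Da_B\|\le2u\tau^3\|a\|.$$

Both $a\mapsto Da_B$ and $b\mapsto b_B$ inject $\mathcal N$ into $\mathbb R^B$, so their images meet nontrivially. Choose $a,b\in\mathcal N$ such that $Da_B=b_B$ is a unit vector. Then $\|a\|\le2/(u\tau)$ and $\|b\|\le2/\tau$. Since $\varepsilon\le u\tau^3$,
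$$\|Da-b_B\|\le4\tau^2,\qquad\|Db\|\le\tfrac14+O(\tau),\qquad|b^\top\Delta a|\le4\tau.$$
Cauchy–Schwarz and (4) now give
$$1-O(\tau)\le|b^\top G'a|\le\frac{\|Da\|\|Db\|}s+O(\tau)\le\frac1{1+4\delta}+O(\tau).$$
This is impossible for small $\delta$, because $\tau\le\delta^2$. So (6) holds.

Testing $g(\tau)$ on $S\cup B$ gives $g(\tau)\le g(t)+2|B_0|-\delta|B|$. Together with (5), this yields $|B|\le6\delta r$. ∎

We finish by showing that $Y$ has small trace and nearly dominates $P'$.

**For the trace.** This part holds for every value of $\varepsilon$. Let $k=\dim U$. Since $g(t)\le0$,
$$k\ge|S|-\rho_t(S)\ge(1-\delta)|S|/2.$$
The map $P$ is injective on $U$, so $k\le r$ and $\dim F\le r-k+1$.

Let $R$ project onto $G^{-1/2}F$, with the inverse taken on $V$, and put $G_1=G^{1/2}(I-R)G^{1/2}$. It has three properties.

- The range of $G-G_1$ is $F$, so $\Pi G\Pi=\Pi G_1\Pi$.
- The vector $G^{-1/2}m$ lies in the range of $R$ and has norm at most one, so $G_1\preceq\Sigma$.
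- $G_1$ annihilates $V_0$ and $V^\perp$, so its range lies in $PU$.

If $v=Pz$ with $z\in U$, then $(1-\tau^2)\|z\|^2\le\|v\|^2\le\|v_S\|\|z\|$, which gives $\|v_S\|^2\ge(1-\tau^2)\|v\|^2$. Thus $(1-\tau^2)\operatorname{tr}G_1\le\operatorname{tr}\Sigma_{SS}$, and
$$\operatorname{tr}Y-r\le1-k+\frac{|S|}{4s(1-\tau^2)}\le1+r\varphi(s)+C\delta r.\tag{7}$$

**For the domination.** Assume $\varepsilon\le t_J$. Let $f=Gb$ with $b\in V_0$, so that $\|b\|\le4\|f\|$. Because $b_S\perp U$, the vector $a=Q(Q_{SS})^+b_S\in V^\perp$ satisfies $a_S=b_S$ and $\|a\|\le\|b\|/\tau$. Hence $h=b-a$ vanishes on $S$, with $Gh=f$ and $\|h\|_K\lesssim\|f\|/\tau$. If also $h_B=0$, then Lemma 3 and (3) give
$$\|Q'f\|=\|Q'(D+\Delta)h\|\lesssim\tau^2\|f\|.$$
Such vectors $f$ form a subspace $F_1\subset F$ of codimension at most $|B|+1$.

Next, (2) and (3) give $-D_j\le\bar D_{jj}+2\varepsilon$ on $S$. So whenever $y_B=0$,
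$$s\,y^\top P'y\le y^\top G'y\le(1+\varepsilon)\,y^\top(G+\bar D)y+C\tau^3\|y\|^2.$$
Dividing by $1+\varepsilon$ and using $P'\preceq I$, we can absorb that factor into the last term.

Take $z=f+y$ with $f\in F_1$, $y\perp F$ and $y_B=0$. Since $f^\top P'y=-f^\top Q'y$, the last two displays imply
$$z^\top(P'-Y)z\le C\tau^2\|z\|^2.$$
These $z$ form a subspace of codimension at most $2|B|+1$. As $Y\succeq0$, the matrix $P'-Y$ has at most $r$ positive eigenvalues, each at most one. Therefore
$$\|Y-P'\|_*=\operatorname{tr}Y-r+2\operatorname{tr}(P'-Y)_+\le\operatorname{tr}Y-r+4|B|+2+C\tau^2r.$$
By (7) and Lemma 3, this is at most $r\varphi(s)+3+C\delta r$. On the exceptional event, of probability at most $\delta$, (7) bounds the loss by $Cr$. ∎

## B Proof of Theorem 2

We may assume that $r$ exceeds a large constant. Put $q=r-1$ and
$$s'=\max\Big\{\frac14,\ \frac s{(1-\delta)(1-4/q)}\Big\}.$$
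Then $\varphi(s')\ge\varphi(s)-C(\delta+1/r)$, so we may also assume $s'<1/2$. Let $b=\sqrt{s'-1/4}$, $u=(1/2,b)^\top$ and $u'=(b,1/2)^\top$.

Identify the first $2q$ coordinates with $\mathbb R^q\otimes\mathbb R^2$, and set the other columns of $M$ to zero. Let $M/p$ have $\lceil n_1/q\rceil$ rows equal to each of $\mathbf 1\otimes e_1$ and $\mathbf 1\otimes e_2$. Let the remaining $n'\ge(1-4/q)n_1$ rows be $\frac12\mathbf 1+\zeta_i\otimes u$, with independent uniform $\zeta_i\in\{\pm1\}^q$. Define $M'$ in the same way from $u'$.

In a random row of $A$, the $q$ pairs of entries are independent. Each pair has means $p/2$ and product moment $p^2(1/4+b/2)$ in both constructions. So the two laws of $A$ coincide.

Let $Z$ have rows $(1,\zeta_i^\top)$. After multiplying its rows by independent signs, it is an i.i.d. sign matrix. Hence $\sigma_r(Z)\ge\sqrt{n'}-C(\sqrt r+y)$ with probability at least $1-2e^{-y^2}$ [9, Theorem 4.6.1]. For large $C_\delta$, the event $Z^\top Z\succeq(1-\delta)n'I$ therefore has probability at least $1-\delta$.

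On this event $G\succeq sP$ and $M\in\Theta$, where
$$P=\frac{\mathbf 1\mathbf 1^\top}q\otimes I_2+\Big(I_q-\frac{\mathbf 1\mathbf 1^\top}q\Big)\otimes\frac{uu^\top}{s'}$$
has rank $r$. The same holds for $M'$. Since $uu^\top-u'u'^\top=(\frac12-s')\operatorname{diag}(1,-1)$, the matrix $P-P'$ has $2(r-2)$ singular values equal to $\varphi(s')$.

After conditioning both priors on this event, the laws of $A$ are within $2\delta$ in total variation. The triangle inequality bounds the maximal risk below by
$$\tfrac12(1-2\delta)\|P-P'\|_*=(1-2\delta)(r-2)\varphi(s').\qquad∎$$

## C Proof of Theorem 3

The value $2/3$ comes from an extremal problem on the three-dimensional cube. Let $x^*$ equal $(1,1,0)$ with probability $1/3$ and $(0,0,1)$ otherwise.

**Lemma 4.** Every random $x\in[0,1]^3$ has $\lambda_2(\mathbb Exx^\top)\le2/3$. If this eigenvalue is at least $2/3-\xi$, then after permuting coordinates there is a coupling with $\mathbb E\|x-x^*\|_1\lesssim\xi$.

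*Proof.* Round the coordinates independently to $\bar x\in\{0,1\}^3$ with $\mathbb E[\bar x\mid x]=x$. Let $G\preceq\bar G$ be the two second-moment matrices, and let $H$ project onto $\mathbf 1^\perp$. By interlacing,
$$\lambda_2(G)\le\operatorname{tr}HGH=\tfrac23\Big(\mathbb P(\bar x\notin\{0,\mathbf 1\})-\sum_j\mathbb Ex_j(1-x_j)\Big).$$
This proves the first claim. Under the second hypothesis, it also shows that $\mathbb E\|x-\bar x\|_1$ and $\mathbb P(\bar x\in\{0,\mathbf 1\})$ are $O(\xi)$.

We may assume $\xi$ is small. Let $\pi_j=\mathbb P(\bar x\in\{e_j,\mathbf 1-e_j\})$. Then
$$(\tfrac23-\xi)^2\le\|H\bar GH\|_F^2\le\tfrac49\Big(1-\tfrac34\sum_{i\ne j}\pi_i\pi_j\Big).$$
So one of the $\pi_j$, say $\pi_3$, is $1-O(\xi)$. With $\alpha=\mathbb P(\bar x=(1,1,0))$, we get $\min(2\alpha,1-\alpha)\ge2/3-O(\xi)$. Hence $\alpha=1/3+O(\xi)$. ∎

We may assume $\varepsilon_0\le1$ and $s\ge2/3-c_0$ for a small constant $c_0\le1/60$. Otherwise the theorem is trivial, provided $c\le c_0/2$.

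Let $M,M'\in\Theta$ have discrepancies at most $\lambda\ge1$, and put
$$\ell=\|P-P'\|=\|P'Q\|=\|PQ'\|,\qquad\varepsilon=4\lambda\varepsilon_0,\qquad\nu=\lambda/\sqrt N.$$
By Lemma 1, it suffices to bound $\ell$ by $C\lambda$ times the claimed rate. We may therefore assume $\ell\ge C_1\varepsilon$ for a large constant $C_1$. In particular, Lemma 2 applies.

**Step 1: only three diagonal entries matter.** For $a\in V^\perp$,
$$z^\top Da=-z^\top\Sigma'a+(z^\top m')(m-m')^\top a-z^\top\Delta a.\tag{8}$$
Put $\Omega=\Sigma'/s$, so that $\Omega_{jj}\le5/13$. If $z$ has at most five nonzero entries, then (3), (4) and (8) give
$$|z^\top Da|\le(z^\top\Omega z)^{1/2}\|Da\|+C\varepsilon\|z\|\|a\|.\tag{9}$$

Order the coordinates so that $|D_1|\ge|D_2|\ge\cdots$. Take $T=[k]$ with $k\le5$ and $D_k\ne0$. Let $q_i=\lambda_i(Q_{TT})$ and $b_i=\lambda_i(\Omega_{TT})$. The projection of $x_T$ onto $\mathbf 1^\perp$ has squared norm at most $k/4$. With $G\succeq sP$, this gives
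$$\sum_iq_i\ge k-1-\frac{5k}{13},\qquad\text{while}\qquad\sum_ib_i\le\frac{5k}{13}.$$

Suppose $q_i>0$. There is an $i$-dimensional subspace of $V^\perp$ on which $\|a_T\|^2\ge q_i\|a\|^2$, and $a\mapsto z=Da_T$ is injective on it. By Courant–Fischer, it contains a unit vector $a$ with $z^\top\Omega z\le b_i\|z\|^2$. Then (9) yields
$$|D_k|\sqrt{q_i}\le\|z\|\le\sqrt{b_i}\,\|Da\|+C\varepsilon.$$

For $k=5$, some $i$ has $q_i-b_i\ge2/65$. The ordering implies $\|Da\|^2\le\|z\|^2+D_k^2(1-q_i)\le\|z\|^2/q_i$, so $|D_5|\lesssim\varepsilon$. For $k=4$, we have $q_2\ge2/13$, $b_2\le10/13$ and $\|Da\|\le\|z\|+|D_5|$. So $|D_4|\lesssim\varepsilon$.

From now on $T=\{1,2,3\}$ and $O=T^c$. Applying (9) to $z=Da_{T\setminus\{i\}}$, for which $z^\top\Omega z\le\frac{10}{13}\|z\|^2$, gives
$$\|Da\|\lesssim|D_ia_i|+\varepsilon\|a\|\qquad(a\in V^\perp,\ i\in T).\tag{10}$$

**Step 2: the three columns are nearly extremal.** Put $w_i=Qe_i$. By (4) and (10),
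$$|D_i|\,\|w_i\|\gtrsim\ell\qquad(i\in T).\tag{11}$$
Taking $a\perp w_i$ in (10) gives $|D_j|\operatorname{dist}(w_j,\mathbb Rw_i)\lesssim\varepsilon$. So the lines spanned by $w_1,w_2,w_3$ make angles $O(1/C_1)$, and $\theta:=\lambda_2(Q_{TT})\lesssim C_1^{-2}$. The same holds for $\theta'$, and by symmetry we assume $\theta\ge\theta'$.

Set $\xi=\eta_-+\theta$, which the choice of $c_0,C_1$ makes as small as needed. We have $\lambda_2(G_{TT})\ge s(1-\theta)\ge2/3-\xi$, and likewise for $G'$. Lemma 4 gives $\eta_+\le\theta$ and places both $x_T$ and $x'_T$ within $O(\xi)$ of $x^*$. One permutation serves for both, because $\|m-m'\|\le\varepsilon$. Relabel $T$ accordingly.

Let $P^*$ project onto $(1,-1,0)^\perp$. Both $G_{TT}$ and $G'_{TT}$ equal $\frac23P^*+O(\xi)$, so $|D_3|\lesssim\xi$. The matrix $R=G-sP\succeq0$ satisfies
$$\operatorname{tr}R_{TT}\le\tfrac43+O(\xi)-2s(1-\theta)\lesssim\xi.$$
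Hence $P_{TT}=P^*+O(\xi)$. It follows that $\|w_1\|\asymp1$ and, since $w_3$ is nearly parallel to $w_1$, that $\|w_3\|\lesssim|Q_{13}|\lesssim\xi$. By (11),
$$\ell\lesssim\xi^2.\tag{12}$$

**Step 3: the other columns have small means.** Let $j\in O$. We have $\mathbb E|1-x_1-x_3|\lesssim\xi$, and $|R_{ij}|\lesssim\sqrt{\xi m_j}$ for $i\in T$. Therefore
$$m_j\le G_{1j}+G_{3j}+C\xi\lesssim\|P_{Tj}\|+\sqrt{\xi m_j}+\xi,$$
so $m_j\lesssim\|P_{Tj}\|+\xi$. Also $\sum_{j\in O}\|P_{Tj}\|^2=\operatorname{tr}(P_{TT}-P_{TT}^2)\lesssim\xi$. Thus
$$m_j\lesssim\sqrt\xi,\qquad\mu\lesssim\sqrt{n_2\xi}+n_2\xi,$$
and likewise for $M'$. In particular, $T$ is the set used in both $\Lambda_2(M)$ and $\Lambda_2(M')$.

Since $r=\operatorname{tr}P\le2+O(\xi)+\mu/s$, we also obtain
$$r\ge3\quad\Longrightarrow\quad n_2\xi\gtrsim r\quad\text{and}\quad\mu+\mu'\lesssim n_2\xi.\tag{13}$$

If $\theta\le\eta_-$, then (12) gives $\ell\lesssim\eta_-^2$. For $r\ge3$, (13) also gives $\eta_-\ge2cr/n_2$, so the theorem follows in this case. Assume from now on that $\theta>\eta_-$, so $\xi\le2\theta$.

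**Step 4: using the small means.** Let $a\in V^\perp$ have $a_1=0$. Apply (8) to $z=e_1+e_3$ and $z=e_2+e_3$, both of which satisfy $z^\top\Sigma'z\lesssim\xi$. The resulting terms of order $\varepsilon\|a_T\|$ can be absorbed by (11), leaving
$$\ell\|a_T\|\lesssim\|Da_T\|\lesssim(\xi\,a^\top G'a)^{1/2}+\|(\Gamma-\Gamma')a_O\|.\tag{14}$$
This also holds with $M$ and $M'$ exchanged.

*Case 1: $r\ge3$.* By the definition of $\theta$, we can choose a unit $a\in V^\perp$ with $a_1=0$ and $\|a_T\|\ge\sqrt\theta$. Then (4) and (10) give $a^\top G'a\lesssim\varepsilon^2$. The bound on $\Lambda_2$ and (13) give $\|\Gamma-\Gamma'\|_F\lesssim\nu\sqrt{n_2\xi}\le\varepsilon\sqrt\xi$. So (14) yields $\ell\lesssim\varepsilon$.

*Case 2: $r=2$.* The variables $x_2,x_3$ span all linear forms in $x$, and their second-moment matrix is at least $I/4$. Therefore
$$a^\top Ga\lesssim\|(Ga)_T\|^2\quad\text{for all }a,\tag{15}$$
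and likewise for $G'$. Taking $a=\mathbf 1_O$ gives $\kappa\lesssim\mu^2$ and $\kappa'\lesssim\mu'^2$. Since $P$ has rank two, $\theta\le\operatorname{tr}P_{OO}\le\kappa/s$. Hence $\bar\mu=\max(\mu,\mu')\gtrsim\sqrt\theta$.

The remaining argument is symmetric, so suppose $\bar\mu=\mu$. Choose $a\in V^\perp$ with $a_O=\mathbf 1$ and $a_1=0$. From $m^\top a=0$ we get $\|a_T\|\gtrsim\bar\mu$. By (15) for $G'$ and the identity $G'a=-(D+\Delta)a$,
$$(a^\top G'a)^{1/2}\lesssim\|Da_T\|+\|(\Gamma-\Gamma')\mathbf 1\|.$$
Substitute this in (14) and absorb the first term, using that $\xi$ is small. The bound on $\Lambda_2$ gives $\ell\bar\mu\lesssim\nu(\sqrt{\bar\mu}+\bar\mu)$, so $\ell\lesssim\nu\theta^{-1/4}$.

Finally, $\theta\ge\eta_+$, and $\theta\gtrsim\sqrt\ell$ by (12). Thus
$$\ell\lesssim\min\{\nu\eta_+^{-1/4},\ \nu^{8/9}\}\lesssim\lambda\psi.\qquad∎$$

## D Proof of Theorem 4

We treat the terms separately. The first two constructions have rank two, and they require only that $n_1,n_2$ exceed a constant.

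**For the term $\varepsilon_0$.** Here we allow $s\le2$. Let $k=\lfloor n_2/3\rfloor$, $t^2=8/k\le1/4$ and $\rho=c(1\wedge\varepsilon_0)$. For $\omega\in\{\pm1\}^k$, put
$$v_\omega=(\mathbf 1_k,-\mathbf 1_k,\rho\omega,0),\qquad M=\tfrac p2(\mathbf 1\mathbf 1^\top+t\zeta v_\omega^\top),$$
with $\zeta$ uniform on $\{\pm1\}^{n_1}$. The event $|\sum_i\zeta_i|\le n_1/2$ has probability at least $1-4/n_1$. On it, $\sigma_2^2(M)\ge p^2t^2kn_1/4=2N$.

The first $2k$ coordinates show that $\operatorname{dist}(v_{\omega'},\operatorname{span}(\mathbf 1,v_\omega))\gtrsim\|v_\omega-v_{\omega'}\|$. Hence $\|P_\omega-P_{\omega'}\|\gtrsim\rho\,d_H(\omega,\omega')/k$, where $d_H$ is Hamming distance.

Flipping the sign in column $j$ leaves the law of $A_{i,-j}$ unchanged. It changes the conditional mean of $A_{ij}$, which lies in $[p/4,3p/4]$, by $\pm pt\rho\,\mathbb E[\zeta_i\mid A_{i,-j}]$. By Pinsker's inequality and comparison with independent $\mathrm{Ber}(p/2)$ entries,
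$$\mathbb E\big(\mathbb E[\zeta_i\mid A_{i,-j}]\big)^2\le2I(\zeta_i;A_{i,-j})\lesssim n_2pt^2\lesssim p.$$
Neighboring laws of $A$ thus have Kullback–Leibler divergence $O(N\rho^2/n_2)$. For small $c$, they remain within $1/2$ in total variation after conditioning on the event above. Assouad's lemma [8] then forces an expected Hamming error of at least $k/4$, so the risk is $\gtrsim\rho$.

**For the irreducible and critical terms.** Take a small $\theta>0$ and $\beta\in[0,1]$. Put
$$\pi_1=\frac{1-\theta}{3+\beta^2},\qquad\pi_2=(2+\beta^2)\pi_1,\qquad\gamma=(2+\beta^2)\theta^2.$$
Draw the rows of $M/p$ independently from one of the following laws, padded with zero columns. The listed masses sum to at most one, and the remaining mass is placed at the origin.

| Law | First atom | Mass | Second atom | Mass |
|---|---|---|---|---|
| 0 | $(1-\gamma)(1,1,0,\beta)$ | $\pi_1/(1-\gamma)$ | $(\theta(1-\theta),0,1,0)$ | $\pi_2$ |
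| 1 | $(1-\gamma,1,0,\beta)$ | $\pi_1$ | $(1-\theta)(\theta,0,1,0)$ | $\pi_2/(1-\theta)$ |

The vector $(1,-1,-\theta(1-\theta),0)$ annihilates the atoms of law 0 and has inner product $\theta^2$ with $(\theta,0,1,0)$. So the two projections are at distance $\gtrsim\theta^2$.

At $\theta=0$, the second-moment matrix has the double eigenvalue $(2+\beta^2)/(3+\beta^2)\ge2/3+\beta^2/12$. By Weyl's and Chebyshev's inequalities, each prior gives $\Theta$ probability at least $0.9$ if $n_1\theta^2\ge160$ and
$$\beta^2/12\ge\eta+C_2\theta,\tag{16}$$
where $C_2$ is a large constant.

Write $h_S=\mathbb E\prod_{j\in S}x_j$. A row of $A$ has support exactly $S$ with probability
$$\sum_{S'\supset S}(-1)^{|S'\setminus S|}p^{|S'|}h_{S'}.$$
Because $\pi_1\gamma=\pi_2\theta^2$, the two laws have the same $h_S$ except at $S=\{2,4\}$ and $S=\{1,2,4\}$. There they differ by $O(\beta\gamma)$.

For $S\subset\{2,4\}$, the support probabilities thus differ by $O(p^2\beta\gamma)$ and are $\gtrsim p^2\beta$. For $1\in S\subset\{1,2,4\}$, they differ by $O(p^3\beta\gamma)$ and are $\gtrsim p^3\beta$. These lower bounds use $p\le1/2$. All other support probabilities agree. The $\chi^2$ divergence per row is therefore $O(p^2\beta\theta^4)$.

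Condition both priors on $\Theta$. The two-point bound of Appendix B gives risk $\gtrsim\theta^2$ whenever (16) holds and $N\beta\theta^4\le c$. If $n_1\theta^2<160$, the same conclusion follows from the first construction.

For $\eta<0$, take $\beta=0$ and $\theta=\eta_-/C_2$ to obtain the term $\eta_-^2$. For $\eta\le1/24$, take
$$\theta^2=c'\min\{1,\ N^{-4/9},\ N^{-1/2}\eta_+^{-1/4}\},\qquad\beta^2=12(\eta_++C_2\theta).$$
For small $c'$, we have $\beta\le1$, and $N\beta\theta^4\lesssim N\eta_+^{1/2}\theta^4+N\theta^{9/2}$ is small. This gives the last term of (1), capped at one. For $\eta>1/24$, that term is $O(\varepsilon_0)$.

**For rank $r\ge3$.** Put $k=r-2$, $n_2'=\lfloor n_2/2\rfloor$ and $n_1'=\lceil48rn_1/n_2\rceil$. Take $k$ nonconstant columns of a Sylvester–Hadamard matrix of order $h\in(k,2k]$, and replace $-1$ by $0$. The resulting Gram matrix is at least $hI/4$.

Repeat the rows $\lfloor n_1'/h\rfloor$ times and the columns $\lfloor n_2'/k\rfloor$ times, pad with zeros, and multiply by $p$. This gives an $n_1'\times n_2'$ block of rank $k$ with $\sigma_k^2\ge p^2n_1'n_2'/(16k)\ge\sigma^2$.

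Form a block-diagonal matrix from this known block and an unknown rank-two block on the remaining rows and columns. The rank-two problem has $\varepsilon_0$ of the same order, and its signal parameter is
$$\frac{sn_1}{n_1-n_1'}\le s+Cr/n_2\le2.$$
The two preceding constructions complete the proof. ∎
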